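# Buy Low, Sell High, Compound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast capital can be made to compound when the price of a single security oscillates under the control of an adversary. Our guarantees promise a factor $g(a,b)$ for every cycle $[a,b]$ of the price, however many cycles there are and however they nest or overlap. We prove that such a promise can be kept exactly when the solution of Liouville's equation with curvature $g$ does not blow up. The solution yields all admissible guarantees, together with an explicit strategy that multiplies $2\times2$ matrices along a stack. We then determine the best exponential growth rate that can be secured from lower bounds on the upcrossing frequencies of intervals. It is given by an entropy formula, and one strategy attains it for all frequencies at once.

*Keywords:* Online investment, iterated trading, upcrossing inequalities, Liouville equation, universal strategies

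## 1. Introduction

An investor trades one security under the protocol of Figure 1. Koolen and Vovk (2014) determined what she can secure from one upcrossing, and left iterated trading open. Iteration matters because gains compound: buying at $a$ and selling at $b$ on $n$ occasions multiplies capital by $(b/a)^n$.

> Set $\omega_0=1$ and $K_0=1$. In round $t=1,2,\dots$
> - Investor chooses a position $S_t\in\mathbb R$.
> - Market chooses a price $\omega_t>0$.
> - The capital becomes $K_t=K_{t-1}+S_t(\omega_t-\omega_{t-1})$.
>
> *Figure 1: The trading game*

The difficulty is that a price oscillates across many intervals at once, with small swings riding on large ones, and all of them compete for the same capital. Imagine a fund whose prospectus lists a factor for each interval and undertakes to

*multiply our capital by $g(a,b)$ for every cycle $[a,b]$ of the price.*

This raises three questions.

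1. For which $g$ can the undertaking be honoured on every price sequence?
2. When it can, how should the fund trade?
3. Could some other kind of undertaking extract faster growth from the same upcrossings?

We answer all three. The first reduces to a nonlinear wave equation, and its solution generates the strategy required by the second. The answer to the third is no, and we compute the optimal rate of growth.

### 1.1. Related Work

#### 1.1.1. Trading once

Dawid et al. (2011) characterise the guarantees that are expressed in the maximum price. Koolen and Vovk (2014) treat a monotone, upper semi-continuous payoff $G(a,b)$, defined for $a\le1$ and paid on the best upcrossing. They show that unit capital suffices iff $\int_0^\infty\big(1-e^{-\nu\{G\ge h\}}\big)\,\mathrm dh\le1$, where

$$\mathrm d\nu:=\frac{\mathrm da\,\mathrm db}{(b-a)^2}.$$

From that paper we take the measure $\nu$ and the outline of the proof, which uses a random walk for Market and concavity in the next price for Investor.

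#### 1.1.2. Trading repeatedly

For one fixed interval $[a,b]$ the best factor per upcrossing is $b/a$. This is the content of the inequality of Dubins (1962); see Bender and Ferrando (2026) for a recent probability-free version. Vovk (2011) exploits many intervals by keeping a separate account for each, so that their gains add. Koolen and De Rooij (2013) obtain compounding guarantees by mixing threshold strategies, but do not characterise what is achievable.

Memoryless portfolios that never lose on a closed loop of prices are generated by concave functions (Fernholz, 2002; Pal and Wong, 2016). Our strategies are generated by a function of two variables and have memory. Our growth theorem is in the spirit of Cover (1991), and of Kardaras and Robertson (2021), who find the robust growth rate of a continuous market with given covariance and invariant density.

#### 1.1.3. Cycles

Our cycles are the rainflow cycles of fatigue analysis (Matsuishi and Endo, 1968), known in topology as the persistence diagram. Their relation to interval crossings and their computation with a stack are classical (Rychlik, 1993; Brokate and Sprekels, 1996). So is the branching structure of Brownian extrema (Neveu and Pitman, 1989). Moments of the Brownian diagram are studied by Chazal and Divol (2018), Baryshnikov (2019) and Perez (2021).

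The closest precedent for our equation is due to Le Doussal and Monthus (2003). They meet the classical Liouville equation when erasing the small extrema of a random landscape. Here the curvature is an arbitrary monotone payoff, and the equation governs a worst-case game.

### 1.2. Two intervals

Consider the intervals $[1,2]$ and $[\frac12,4]$. Alone, they support the factors $2$ and $8$ per upcrossing. Suppose that each day brings three upcrossings of the first and one of the second. Dividing the capital between the two threshold strategies then yields a factor $8$ per day.

A strategy with memory does better. For illustration, let the price move between neighbouring levels among $\frac12,1,2,4$.

- If the extreme level visited last was $\frac12$, invest everything at prices $\frac12$ and $1$, and half of the capital at price $2$.
- Otherwise, invest nothing at prices $4$ and $2$, and half of the capital at price $1$.

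In either regime the oscillation $1,2,1$ earns a factor $\frac32$. The tour from $\frac12$ to $4$ and back earns $2\cdot2\cdot\frac32\cdot\frac34=\frac32\cdot3$. The strategy thus collects $\frac32$ for each upcrossing of the small interval and a further $3$ for each upcrossing of the large one. This makes $\frac{81}8$ per day.

Our theorems show that this rate can be secured against arbitrary prices and that it is optimal. They solve the same problem for any family of intervals.

### 1.3. Overview of results

We identify the interval $[a,b]$ with a point of $H:=\{(a,b)\mid0<a<b<\infty\}$, and write $\Delta(a,b)\subset H$ for the triangle of its subintervals. A function on $H$ is *monotone* if it is nondecreasing under inclusion.

Let $m_t:=\min_{s\le t}\omega_s$. Let $N_t(a,b)$ be the number of upcrossings of $[a,b]$ by time $t$, that is, the largest $n$ for which there are times $s_1<t_1<\dots<s_n<t_n\le t$ with $\omega_{s_i}\le a$ and $\omega_{t_i}\ge b$. As recalled in Section 2, there is a unique finite multiset $\mathcal C_t$ of intervals, called the *cycles*, such that

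$$N_t(a,b)=\#\{I\in\mathcal C_t\mid I\supseteq[a,b]\}\qquad\text{for all }(a,b)\in H.$$

A *multiplier* is a monotone, upper semi-continuous function $g:H\to[1,\infty)$. A *candidate guarantee* is a pair $(F,g)$, where $g$ is a multiplier and $F:(0,1]\to(0,\infty)$ is arbitrary. It is an *adjuster* if some strategy ensures

$$K_t\ \ge\ F(m_t)\prod_{[a,b]\in\mathcal C_t}g(a,b)\tag{1}$$

at all times on all price sequences. The factor $F(m_t)$ is a one-off charge for the depth to which the price has fallen. An adjuster is *admissible* if no other adjuster $(F',g')$ has $F'\ge F$ and $g'\ge g$. A multiplier $g$ is *sustainable* if $(F,g)$ is an adjuster for some $F$.

For example, weights $\mu_I\ge0$ on finitely many intervals $I$ define the multiplier $g_\mu(a,b):=\exp\sum_{I\subseteq[a,b]}\mu_I$. The product in (1) is then $e^{\mu\cdot N_t}$, where $\mu\cdot N_t:=\sum_I\mu_IN_t(I)$.

Our results rest on the equation

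$$U(a,b)=\int_{\Delta(a,b)}\big(g\,e^{2U}-1\big)\,\mathrm d\nu.\tag{2}$$

Set $U_0:=0$, and obtain $U_{n+1}$ by substituting $U_n$ on the right. These functions increase to a monotone solution $U:H\to[0,\infty]$. It lies below every nonnegative function that satisfies (2) with $\ge$, so we call it the *least solution*. Put

$$q(a,b):=\frac{g(a,b)e^{2U(a,b)}-1}{(b-a)^2},\qquad\kappa(a):=\int_a^\infty q(a,b)\,\mathrm db,\qquad V(x):=\exp\int_1^x\kappa(a)\,\mathrm da.$$

**Theorem 1** (Characterisation). *A candidate guarantee $(F,g)$ is an adjuster iff $U$ is finite and $F\le V$ on $(0,1]$. It is admissible iff, in addition, $F=V$ on $(0,1]$. Whenever $U$ is finite, $m\le V(m)\le1$ for all $m\in(0,1]$.*

So either $g$ can be guaranteed with the charge $F(m)=m$, or no positive $F$ will do. Taking $F$ constant shows that the product in (1), regarded as an option, has upper price $\exp\int_0^1\kappa$.

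In terms of $w(a,b):=(b-a)e^{-U(a,b)}$, equation (2) is the integrated form of *Liouville's equation*

$$w\,w_{ab}-w_aw_b=g.\tag{3}$$

Sustainability means that $w$ never reaches zero on $H$.

The strategy remembers a *stack* of prices $(x_1,\dots,x_k)$, initially $(1)$. Put $x_{-1}:=0$ and $x_0:=\infty$, and let $O_j$ be the open interval between $x_{j-1}$ and $x_j$. When a new price $y$ arrives, we update as follows.

1. Find the largest $j\in\{0,\dots,k\}$ with $y\in O_j$.
2. *Close* the intervals with endpoints $\{x_{j+1},x_{j+2}\},\{x_{j+3},x_{j+4}\},\dots$, as far as the stack reaches.
3. Replace the stack by $(x_1,\dots,x_j,y)$.

This maintains $x_1=m_t$, $x_k=\omega_t$ and $x_1<x_3<\dots<x_4<x_2$. Let $\Pi_t$ be the product of $g$ over the intervals closed by time $t$. For $a<b$ define

$$A(a,b):=\frac1{b-a}-\int_a^bq(a,\beta)\,\mathrm d\beta,\qquad B(a,b):=\frac1{b-a}-\int_a^bq(\alpha,b)\,\mathrm d\alpha,$$

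and, with all entries evaluated at $(a,b)$,

$$T(a,b):=\begin{pmatrix}wA&w\\ wAB-g/w&wB\end{pmatrix},\qquad T(b,a):=\begin{pmatrix}wB&-w\\ g/w-wAB&wA\end{pmatrix}.$$

The product of these two matrices is $g(a,b)$ times the identity.

**Theorem 2** (Strategy). *Suppose that $U$ is finite. Then $A$ and $B$ are finite, and $0\le\kappa(x)\le1/x$. Define $\phi_t$ and the position $S_{t+1}$ from the stack at time $t$ by*

$$\begin{pmatrix}\phi_t\\ S_{t+1}\end{pmatrix}:=\Pi_t\,V(x_1)\;T(x_{k-1},x_k)\cdots T(x_1,x_2)\begin{pmatrix}1\\ \kappa(x_1)\end{pmatrix}.$$

*This strategy ensures $K_t\ge\phi_t\ge V(m_t)\prod_{I\in\mathcal C_t}g(I)$.*

If the partial products are stored on the stack, each round needs at most one new matrix and an amortised constant number of further operations and function evaluations.

We turn to the third question. Call a strategy *safe* if its capital is nonnegative on every price sequence. A *history* is a price sequence cut into days $d=1,2,\dots$ of finitely many rounds each, with day $d$ ending at time $t_d$. Let $\mathcal I\subset H$ be the set of intervals with rational endpoints. Given $n:\mathcal I\to[0,\infty)$, we say that a history *has rates $n$* if

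$$\liminf_{d\to\infty}N_{t_d}(I)/d\ \ge\ n(I)\qquad\text{for all }I\in\mathcal I.$$

A *cycle density* is a bounded measurable function $r\ge0$ with compact support in $H$. For such $r$ put

$$N_r(a,b):=\int_{\alpha\le a,\ \beta\ge b}r(\alpha,\beta)\,\mathrm d\alpha\,\mathrm d\beta,\qquad\hat r(a,b):=\frac{2N_r(a,b)}{(b-a)^2},$$

$$\operatorname{Ent}(r):=\int_{r>\hat r}\Big(r\ln\frac r{\hat r}-r+\hat r\Big)\,\mathrm da\,\mathrm db.$$

Informally, $\hat r$ is the density of cycles that a fair game would breed inside those of $r$, and $\operatorname{Ent}(r)$ measures the excess of $r$ over it. Finally, let

$$\Gamma(n):=\sup_{J\subset\mathcal I\text{ finite}}\ \inf\big\{\operatorname{Ent}(r)\ \big|\ N_r(I)\ge n(I)\text{ for all }I\in J\big\}.$$

**Theorem 3** (Growth).

*(a) There is a single safe strategy that achieves $\liminf_d\frac1d\ln K_{t_d}\ge\Gamma(n)$ for every $n$ and every history with rates $n$.*

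*(b) For every $n$ with $\Gamma(n)<\infty$ and every safe strategy, there is a history with rates $n$ on which $\limsup_d\frac1d\ln K_{t_d}\le\Gamma(n)$.*

*(c) $\Gamma(n)$ is the supremum of $\mu\cdot n$ over the finitely supported $\mu\ge0$ on $\mathcal I$ for which $g_\mu$ is sustainable.*

Knowing the rates in advance therefore does not improve the growth that can be guaranteed. By (c), guarantees of the form (1) account for all of that growth.

### 1.4. Outline

Section 2 collects the facts about cycles that we need. Section 3 derives Theorem 1 from Theorem 2 and a matching bound for Market. Section 4 solves the equation in examples. The two bounds are proved in Section 5, and Theorem 3 in Section 6. We conclude in Section 7.

## 2. Reduction to Cycles

The material of this section is standard. We include it to fix the treatment of ties. Consider two ways to shorten a finite sequence with entries in $[0,\infty]$.

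- **(R1)** Delete an entry that lies weakly between its two neighbours.
- **(R2)** If four consecutive entries satisfy $z_1\le z_3<z_2\le z_4$ or $z_1\ge z_3>z_2\ge z_4$, delete $z_2$ and $z_3$ and *record* the interval with these endpoints.

**Lemma 4.** *Rule (R1) preserves the number of upcrossings of $[a,b]$. Rule (R2) lowers it by one if the recorded interval contains $[a,b]$, and preserves it otherwise.*

*Proof.* Write L for each entry $\le a$ and H for each entry $\ge b$, and omit the other entries. The number of upcrossings is the number of occurrences of LH in the resulting word. Rule (R1) can only remove a repeated letter.

In (R2), if the recorded interval contains $[a,b]$, then LHLH becomes LH or HLHL becomes HL. Otherwise the letters of the four entries change at most once, and any letter carried by $z_2$ or $z_3$ is also carried by $z_1$ or $z_4$. Again only repeats are removed. $\square$

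A finite multiset of intervals is determined by how many of its members contain each $[a,b]$. Indeed, if two multisets differ, their counts differ at a maximal interval among those with different multiplicities.

A stack update is a sequence of reductions of $(x_0,x_1,\dots,x_k,y)$. If $k-j$ is odd, (R1) first deletes $x_k$. Then (R2) records the closed intervals, starting from the innermost.

Prepending $\infty$ and appending $0$ to a price sequence changes no upcrossing count. The sequence $(x_0,\dots,x_k,0)$ reduces in the same way to $(\infty,0)$, which has no upcrossings. Hence $\mathcal C_t$ exists, and

$$\mathcal C_t\ \text{ consists of the intervals closed so far and }[x_1,x_2],[x_3,x_4],\dots\tag{4}$$

## 3. Characterisation of candidate guarantees

The following counterpart of Theorem 2 is proved in Section 5.2.

**Proposition 5.** *If $(F,g)$ is an adjuster, then for every $m\in(0,1]$*

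$$F(m)\le\exp\Big(-\int_{m<a<1}\big(ge^{2U}-1\big)\,\mathrm d\nu\Big).$$

*Proof of Theorem 1.* Let $(F,g)$ be an adjuster. As $F>0$, Proposition 5 shows that $U$ is finite almost everywhere on $\{a<1\}$. By monotonicity it is finite everywhere, and the proposition reads $F\le V$. Theorem 2 gives the converse, and its bounds on $\kappa$ give those on $V$.

An adjuster with $F\ne V$ is dominated by $(V,g)$. It remains to show that $(V,g)$ is admissible. Let $(F',g')$ be an adjuster with $F'\ge V$ and $g'\ge g$, and mark its associated functions with primes. Then $U'\ge U$ and $q'\ge q$, so $V\le F'\le V'\le V$ on $(0,1]$. Hence $F'=V$, and $q'=q$ almost everywhere on $\{a<1\}$.

This forces $U'=U$ almost everywhere on $\{a<1\}$. By (2), $q'=q$ almost everywhere on the triangles of those intervals, and so almost everywhere on $H$. Therefore $g'=g$ almost everywhere. Any $I\in H$ is a limit of larger intervals $I_i$ at which equality holds, so $g'(I)\le\limsup_ig(I_i)\le g(I)$. $\square$

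Adjusters can also be generated without solving any equation.

**Corollary 6** (Representation). *A candidate guarantee $(F,g)$ is an adjuster iff there is a measurable $p:H\to[0,\infty)$ such that*

$$g(a,b)\le\big(1+(b-a)^2p(a,b)\big)\exp\Big(-2\int_{\Delta(a,b)}p\Big)\qquad\text{and}\qquad F(m)\le\exp\Big(-\int_{m<a<1}p\Big)$$

*everywhere, the integrals being with respect to Lebesgue measure.*

*Proof.* For an adjuster take $p=q$. Conversely, the first inequality implies that $\int_{\Delta(a,b)}p$ is finite and satisfies (2) with $\ge$. It therefore dominates $U$, and so $q\le p$. Now apply Theorem 1. $\square$

We shall also need a stability property of (2). Note that the equation on a triangle involves only the values on that triangle.

**Lemma 7.** *Fix $0<m<M$ and $\delta>0$. Let $g,g_1,g_2,\dots\ge1$ be uniformly bounded measurable functions on $\Delta(m,M)$ that equal $1$ where $b-a<\delta$, and let $g_i\to g$ almost everywhere. Suppose that $\tilde U$ is a bounded solution of (2) for $g$ that vanishes where $b-a<\delta$. Then the least solutions for $g_i$ converge uniformly to $\tilde U$. In particular, $\tilde U$ is the least solution for $g$.*

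*Proof.* Put $L:=1+\sup|\tilde U|$. Run the iteration for $g_i$ with $e^{2U}$ replaced by $e^{2\min(U,L)}$, and let $\tilde U_i$ be its increasing limit. This is bounded and vanishes where $b-a<\delta$. The difference $D_i:=|\tilde U_i-\tilde U|$ satisfies

$$D_i(a,b)\le\eta_i+C\int_{\Delta(a,b)}D_i(\alpha,\beta)\,\mathrm d\alpha\,\mathrm d\beta,$$

where $C$ does not depend on $i$, and $\eta_i\to0$ by dominated convergence. The chains of $s$ nested subintervals of $[m,M]$ form a set of volume

$$(M-m)^{2s}/(2s)!.\tag{5}$$

Iterating the inequality therefore gives $D_i\le\eta_i\cosh\big(\sqrt C(M-m)\big)$. For large $i$ we get $\tilde U_i<L$. The cap then never acts, and $\tilde U_i$ is the least solution for $g_i$. For the last claim take $g_i=g$. $\square$

## 4. Example Adjusters

Suppose that $g=1$ near the diagonal. By Lemma 7 we may compute $w$ by solving (3) outwards from $w=b-a$, for as long as the solution stays positive. If it reaches zero at a point of $H$, then the monotone function $U$ is infinite there.

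### 4.1. Finitely many intervals

Let $g=g_\mu$, and let $p_1<\dots<p_n$ be the endpoints of the intervals involved. Put $p_0:=0$ and $p_{n+1}:=p_n+1$. The multiplier is constant inside each cell of this grid.

For a function that is affine in each variable, $ww_{ab}-w_aw_b$ is constant. On a rectangle it equals the determinant of the four corner values divided by the area. Accordingly, set $w_{i,j}:=p_j-p_i$ for $j-i\le2$, and for $j\ge i+2$ set

$$w_{i,j+1}:=\frac{w_{i,j}\,w_{i+1,j+1}-g(p_{i+1},p_j)\,(p_{i+1}-p_i)(p_{j+1}-p_j)}{w_{i+1,j}}.\tag{6}$$

This is a weighted form of the frieze rule of Coxeter (1971).

Interpolate these values bilinearly in each cell, and extend the last column of cells to $b=\infty$. The interpolant is continuous and solves (3) inside each cell. Mixed second differences of $\ln w$ add up over cells, so the interpolant gives a solution of (2) on every triangle where it is positive. Reading off when it is positive on all of $H$, we obtain the following test.

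**Corollary 8.** *The multiplier $g_\mu$ is sustainable iff the recursion (6) gives*

- *$w_{i,j}>0$ for $1\le i<j\le n+1$,*
- *$w_{0,j}\ge0$ for all $j$, and*
- *$w_{i,n+1}\ge w_{i,n}$ for $0\le i<n$.*

*This can be checked in $O(n^2)$ arithmetic operations.*

For one interval $[\alpha,\beta]$ with factor $\gamma$ we find

$$w(a,b)=b-a-\frac{\gamma-1}{\beta-\alpha}(\alpha-a)^+(b-\beta)^+.$$

This is positive on $H$ iff $\gamma\le\beta/\alpha$, which is Dubins's factor.

Now attach factors $\gamma$ to $[1,2]$ and $\gamma'$ to $[\frac12,4]$. The grid is $0,\frac12,1,2,4,5$, and

$$w_{1,4}=\tfrac92-\gamma,\qquad w_{0,4}=6-2\gamma,\qquad w_{1,5}=6-\tfrac32\gamma.$$

One more application of (6) shows that the pair is sustainable iff

$$\gamma\le2\qquad\text{and}\qquad\gamma\gamma'\le2(3-\gamma)^2.$$

The maximum of $\gamma^3\gamma'$ over this region is $\frac{81}8$, attained at $(\frac32,3)$. With Theorem 3 this confirms the claims of Section 1.2.

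### 4.2. Competing with arbitrary references

Fix $\rho>1$. A trader who knows the future, but loses a factor $\rho$ on each round trip, can reach

$$\mathrm{OPT}_t:=\max_{n\ge0}\ \max_{s_1<t_1<\dots<s_n<t_n\le t}\ \prod_{i=1}^n\frac{\omega_{t_i}}{\rho\,\omega_{s_i}}.$$

**Corollary 9.** *There is a strategy that ensures*

$$K_t\ \ge\ m_t^{1/(\sqrt\rho+1)}\ \mathrm{OPT}_t^{(\sqrt\rho-1)/(\sqrt\rho+1)}.$$

*No larger exponent of $\mathrm{OPT}_t$ is possible, whatever positive function of $m_t$ is placed in front.*

*Proof.* Put $c:=\ln\rho$. Then $\ln\mathrm{OPT}_t$ is the upward truncated variation of $\ln\omega$ at level $c$ (Łochowski, 2011). By Theorem 1 of Łochowski (2017), this equals $\int_{\mathbb R}N_t(e^s,e^{s+c})\,\mathrm ds$, which is the sum of $(\ln(b/a)-c)^+$ over the cycles. So for $\theta>0$, $\mathrm{OPT}_t^\theta$ is the product in (1) for $g(a,b)=\max\{1,b/(\rho a)\}^\theta$.

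Write $w=\sqrt{ab}\,W(\ell)$ with $\ell:=\ln(b/a)$ and $W$ continuously differentiable. Equation (3) becomes $W'^2-WW''=g$, and $W=2\sinh(\ell/2)$ for $\ell\le c$. Beyond $c$, substitute $W(c+s)=e^{\theta s/2}Y(s)$ to get

$$Y'^2-YY''=1,\qquad Y(0)=2\sinh\tfrac c2,\qquad Y'(0)=\cosh\tfrac c2-\theta\sinh\tfrac c2.$$

The quantity $E:=(Y'^2-1)/Y^2$ is constant, and $Y''=EY$. There are three cases.

- If $Y'(0)\ge1$, then $Y$ increases forever.
- If $|Y'(0)|<1$, then $Y$ is a sinusoid and reaches zero.
- If $Y'(0)\le-1$, then $Y'\le-1$ until $Y$ reaches zero.

Hence $g$ is sustainable iff $\theta\le\tanh(c/4)=(\sqrt\rho-1)/(\sqrt\rho+1)$. At equality $Y$ is affine. Then $V(m)=\lim_{M\to\infty}w(m,M)/w(1,M)=m^{(1-\theta)/2}$, and $(1-\theta)/2=1/(\sqrt\rho+1)$. $\square$

## 5. Proof of Proposition 5 and Theorem 2

### 5.1. Intuitive picture

The following heuristic explains (2) and is not used in the proofs. Let the price be a Brownian motion. Its excursions above the running minimum contribute cycles that form a Poisson process of intensity $\nu$. The formula of Koolen and Vovk can be read as a statement about this first generation.

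Each cycle $[a,b]$ consists of a passage up and a passage down. Each of the two passages breeds its own Poisson process of cycles, of intensity $\nu$ on $\Delta(a,b)$, and so on. Let $e^{U(a,b)}$ be the expected product of $g$ over all descendants of one passage. A child is then worth $ge^{2U}$, and the exponential formula for Poisson processes gives (2).

### 5.2. Lower bound from Market strategy

We prove Proposition 5. For $m=1$ the claim follows from (1) at time $0$. So fix $m<1$ and an integer $R\ge1$, and put $\varepsilon:=(1-m)/R$ and $p_i:=m+i\varepsilon$. We refer to the price $p_i$ as level $i$.

Market runs a simple random walk from level $R$ until it first hits level $0$, which happens almost surely. The capital of a strategy that ensures (1) is a nonnegative martingale. Fatou's lemma gives

$$F(m)\,\mathbb E[X]\le1,\tag{7}$$

where $X$ is the product of $g$ over the cycles of the walk.

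**Passages.** A *passage* from $j$ to $i$ is a nearest-neighbour path that starts at $j$, stays weakly between $i$ and $j$, and ends on its first visit to $i$. Give each step weight $\frac12$. By the gambler's ruin formula, the passages from $j$ to $i$ have total weight $1/(|j-i|+1)$.

Let $j>i$. For each $k=j,j-1,\dots,i+1$ in turn, a passage makes some number of excursions above $k$ and then steps down to $k-1$. An excursion above $k$ with maximum $l\le j$ splits uniquely into a step to $k+1$, a passage from $k+1$ to $l$, and a passage from $l$ to $k$. Such excursions have total weight

$$c_{kl}:=\frac1{2(l-k)(l-k+1)}.$$

Upward passages decompose in the mirror-image way.

By induction on $|j-i|$, every passage reduces to its endpoints. Indeed, reducing the two shorter passages inside an excursion, and applying (R1), turns the excursion into $(k,l,k)$. Working from left to right, (R1) shortens the part that precedes it to $(j,k)$. Then (R2) applies to $(j,k,l,k)$ and records $[p_k,p_l]$. By Section 2, the multiset of recorded intervals does not depend on how the reduction is done.

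Let $u(j,i)\in[1,\infty]$ be the mean product of $g$ over the recorded intervals, for a passage from $j$ to $i$ drawn in proportion to its weight. An excursion above $k$ with maximum $l$ then contributes on average the factor

$$h_{kl}:=g(p_k,p_l)\,u(k+1,l)\,u(l,k).$$

Summing over the number of excursions at each level gives

$$u(j,i)=\prod_{k=i+1}^j\frac{1-\sum_lc_{kl}}{\big(1-\sum_lc_{kl}h_{kl}\big)^+},$$

where the sums run over $k<l\le j$. The numerator equals $\frac{j-k+2}{2(j-k+1)}$. Using $1/(1-z)^+\ge e^z$, we obtain

$$\ln u(j,i)\ \ge\sum_{i<k<l\le j}\frac{j-k+1}{j-k+2}\cdot\frac{h_{kl}-1}{(l-k)(l-k+1)}.\tag{8}$$

The mirror image of (8) holds for upward passages.

The whole walk, preceded by $\infty$, decomposes in the same way without a ceiling $j$. It reduces to $(\infty,m)$, so the recorded intervals are exactly its cycles. Hence

$$\ln\mathbb E[X]\ \ge\sum_{0<k\le R,\ l>k}\frac{h_{kl}-1}{(l-k)(l-k+1)}.\tag{9}$$

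**Passing to the limit.** Let $R\to\infty$. We claim that for every $n$, whenever levels $i$ and $j$ depend on $R$ in such a way that $p_i\to a$ and $p_j\to b>a$, both $\ln u(j,i)$ and $\ln u(i,j)$ have lower limit at least $U_n(a,b)$.

This is trivial for $n=0$. Assume it for $n$. Write the right side of (8) as the integral of a nonnegative step function, by spreading the term $(k,l)$ over the square $(p_{k-1},p_k]\times(p_{l-1},p_l]$. At any continuity point $(\alpha,\beta)$ of $g$ with $a<\alpha<\beta<b$, this function has lower limit at least

$$\frac{g(\alpha,\beta)e^{2U_n(\alpha,\beta)}-1}{(\beta-\alpha)^2}.$$

A monotone function is continuous almost everywhere, so Fatou's lemma gives the claim for $n+1$ and downward passages. The mirror image of (8) gives it for upward passages.

The same argument applied to (9) yields

$$\liminf_{R\to\infty}\ln\mathbb E[X]\ \ge\int_{m<a<1}\big(ge^{2U_n}-1\big)\,\mathrm d\nu.$$

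Let $n\to\infty$ and use (7). $\square$

### 5.3. Upper bound from Investor strategy

We prove Theorem 2, so assume that $U$ is finite. For $x>y$ we write $g(x,y):=g(y,x)$. The heart of the matter is an inequality for a single round.

Fix a stack $(x_1,\dots,x_k)$ and a function $v$ from prices to $\mathbb R^2$, which we call the *root*. Define

$$v_1:=v(x_1),\qquad v_{j+1}:=T(x_j,x_{j+1})v_j,\qquad\pi_j:=g(x_{j+1},x_{j+2})\,g(x_{j+3},x_{j+4})\cdots,$$

so that $\pi_{k-1}=\pi_k=1$. Let $f_0(y)$ be the first coordinate of $v(y)$. For $j\ge1$, let $f_j(y)$ be the first coordinate of $T(x_j,y)v_j$. Put $f(y):=\pi_jf_j(y)$, where $j$ is the largest index with $y\in O_j$. The inequality we want is

$$0\ \le\ f(y)\ \le\ (1,\ y-x_k)\,v_k.\tag{10}$$

We first establish it for prices in a bounded range.

**Lemma 10.** *Fix $0<m<M$. Then*

$$A(a,b)\ge-\frac1{a-m}\quad(m<a<b\le M),\qquad B(a,b)\ge-\frac1{M-b}\quad(m<a<b<M).\tag{11}$$

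*Moreover, (10) holds for the root $v(x)=w(x,M)\,(1,-A(x,M))^\top$ whenever $x_1,\dots,x_k,y\in(m,M)$.*

*Proof.* **Step 1: smooth multipliers.** Suppose that on $\Delta(m,M)$ the function $g$ is smooth and monotone, equals $1$ near the diagonal, and has a bounded least solution. Then $U$ vanishes near the diagonal, and repeated use of (2) shows that it is smooth. Differentiating (2) gives $w_a=-wA$, $w_b=wB$ and (3).

Extend $w$ to $[m,M]^2$ by $w(x,y)=-w(y,x)$. The extension equals $y-x$ near the diagonal, so it is smooth. On the whole square we have

$$ww_{xy}-w_xw_y=g,\qquad T(x,y)=\begin{pmatrix}-w_x&w\\-w_{xy}&w_y\end{pmatrix},$$

where $g(x,x)=1$ and $T(x,x)$ is the identity. By monotonicity, $g_y(x,y)$ is zero or has the sign of $y-x$, which is also the sign of $w(x,y)$.

Differentiating Liouville's equation in $y$ gives $ww_{xyy}-w_xw_{yy}=g_y$, that is, $\partial_x(w_{yy}/w)=g_y/w^2$. As $w_{yy}$ vanishes near the diagonal, for $x\ne y$ we get

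$$\frac{w_{yy}(x,y)}{w(x,y)}=\int_y^x\frac{g_y(z,y)}{w(z,y)^2}\,\mathrm dz\ \le\ 0.\tag{12}$$

So on $\Delta(m,M)$ the positive function $w$ is concave in each variable. Its tangents are therefore nonnegative at $a=m$ and at $b=M$, which is (11).

For the rest of this step put $x_{-1}:=m$, $x_0:=M$ and $v_0:=(0,-1)^\top$. The root is then $v(y)=T(x_0,y)v_0$, and

$$\big(f_j(y),f_j'(y)\big)^\top=T(x_j,y)\,v_j\qquad(0\le j\le k).$$

This vector equals $v_j$ at $y=x_j$. For $j\ge1$ it equals $g(x_{j-1},x_j)\,v_{j-1}$ at $y=x_{j-1}$. Let $C_j$ be the first coordinate of $v_j$. With $w$ and $g$ evaluated at $(x_j,y)$, Liouville's equation gives

$$wf_j'-w_yf_j=-C_j\,g.\tag{13}$$

*Each $f_j$ is nonnegative on $O_j$.* We use induction on $j$. First, $f_0(y)=w(y,M)\ge0$ and $C_0=0$. For $j\ge1$ we have $x_j\in O_{j-1}$, so $C_j=f_{j-1}(x_j)\ge0$. By (13), $(f_j/w)'\le0$. Thus $f_j/|w|$ is nonincreasing as $y$ moves away from $x_j$. At the far end $x_{j-1}$ of $O_j$ we have $f_j=g(x_{j-1},x_j)C_{j-1}\ge0$, and the claim follows.

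*Each $f_j$ is concave on $O_j$.* Differentiate (13) and use (12):

$$f_j''=\frac{w_{yy}}w\,f_j-C_j\,\frac{g_y}w\ \le\ 0.$$

*The pieces of $f$ fit together.* At $x_i$ with $1\le i<k$, the pieces with indices $i-1$ and $i+1$ meet. Their values and slopes there are $\pi_{i-1}v_i$ and $\pi_{i+1}g(x_i,x_{i+1})v_i$, which agree. At $x_k$ the pieces with indices $k-1$ and $k$ meet, and both give $v_k$.

So $f$ is nonnegative, continuously differentiable and concave on $(m,M)$, and its value and slope at $x_k$ are given by $v_k$. This proves (10).

**Step 2: multipliers that equal $1$ where $b-a<\delta$.** Any one instance of (10) or (11) involves $g,w,A,B$ only at points of $P\times P$, for some finite $P\subset(m,M]$. We smooth $g$ in a way that respects $P$.

Let $\bar g$ equal $g$ for $a<b$ and $1$ for $a\ge b$. For small $\varepsilon$, let $\psi_\varepsilon$ send $[p-2\varepsilon,p+2\varepsilon]$ to $p$ for each $p\in P$, and fix all other points. This map is nondecreasing. Let $g_\varepsilon$ be the convolution of $\bar g(\psi_\varepsilon(a),\psi_\varepsilon(b))$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]^2$.

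On $\Delta(m,M)$ the functions $g_\varepsilon$ are smooth, monotone and uniformly bounded, and they equal $1$ where $b-a<\delta/2$. They agree with $g$ on $P\times P$. As $\varepsilon\to0$ they converge to $g$ almost everywhere, and also almost everywhere on each line $a=p$ or $b=p$ with $p\in P$.

By Lemma 7 their least solutions converge uniformly to $U$, so Step 1 applies for small $\varepsilon$. By dominated convergence, the associated $w,A,B$ converge on $P\times P$. Hence (10) and (11) hold in the limit.

**Step 3: all multipliers.** Let $g^\delta$ equal $g$ where $b-a\ge\delta$, and $1$ elsewhere. As $\delta\downarrow0$, the least solutions for $g^\delta$ increase and stay below $U$. Their limit solves (2), so it is $U$. The associated functions $q^\delta$ therefore increase to $q$ at every point. By monotone convergence the associated $A$ and $B$ converge, and their limits are finite by (11). Again both inequalities pass to the limit. $\square$

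*Proof of Theorem 2.* Lemma 10 shows that $A$ and $B$ are finite. Letting $m\downarrow0$ in (11) gives $-A(x,M)\le1/x$. As $M\to\infty$,

$$-A(x,M)\to\kappa(x),\qquad\frac{w(x,M)}{w(1,M)}=\frac{M-x}{M-1}\exp\int_1^x\!\!\int_a^Mq(a,b)\,\mathrm db\,\mathrm da\ \to\ V(x).$$

So $0\le\kappa(x)\le1/x$. Dividing (10) by $w(1,M)$ and passing to the limit, we find that (10) holds for the root $V(x)(1,\kappa(x))^\top$, for every stack and every $y>0$.

Multiply this inequality by $\Pi_t$. It then says that, whatever the next price is,

$$0\ \le\ \phi_{t+1}\ \le\ \phi_t+S_{t+1}(\omega_{t+1}-\omega_t).$$

Since $\phi_0=1$, induction gives $K_t\ge\phi_t$. Since the next price may be arbitrarily large, $S_{t+1}\ge0$. Finally, consider the next price $y=x_1\le\omega_t$, for which $j=0$. We get $\phi_t\ge\Pi_t\pi_0V(x_1)$. By (4), the right side is $V(m_t)\prod_{I\in\mathcal C_t}g(I)$. $\square$

## 6. Proof of Theorem 3

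A strategy is safe iff it always holds nonnegative amounts of cash and of the security, that is, $0\le S_{t+1}\le K_t/\omega_t$. In that case $K_{t+1}\le K_t\max\{1,\omega_{t+1}/\omega_t\}$. It follows that countable mixtures of safe strategies are well defined and safe.

We use the following form of the Hahn–Banach theorem twice. Let $J$ be finite, and let $\Phi:\mathbb R^J\to\mathbb R$ be sublinear and vanish on the negative orthant. Then $\Phi$ is the maximum of the linear functions $n\mapsto\mu\cdot n$ that lie below it, and all of these have $\mu\ge0$.

### 6.1. From the equation to entropy

**Proposition 11.** *A multiplier $g$ is sustainable iff $\int r\ln g\le\operatorname{Ent}(r)$ for every cycle density $r$.*

*Proof.* We can write

$$\operatorname{Ent}(r)=\int_H\ \sup_{\lambda\ge1}\big(r\ln\lambda-(\lambda-1)\hat r\big)\,\mathrm da\,\mathrm db.\tag{14}$$

Where $r\ge\hat r>0$, the supremum is attained at $\lambda=r/\hat r$. For any measurable $\lambda:H\to[1,\infty)$, Tonelli's theorem gives

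$$\int(\lambda-1)\,\hat r=2\int r(a,b)\int_{\Delta(a,b)}(\lambda-1)\,\mathrm d\nu\ \mathrm da\,\mathrm db.\tag{15}$$

Suppose that $U$ is finite, and take $\lambda:=ge^{2U}$. The right side of (15) is $2\int rU$, which is finite because $U$ is bounded on compact sets. Hence

$$\int r\ln g=\int r\ln\lambda-\int(\lambda-1)\hat r\ \le\ \operatorname{Ent}(r).$$

For the converse, fix $0<m<M$. Let $r_0$ be the uniform density of mass $\frac12$ on the box $[m/3,m/2]\times[2M,3M]$. On this box $N_{r_0}$ is a constant multiple of $(a-m/3)(3M-b)$. The logarithm of this function is integrable, so $\operatorname{Ent}(r_0)<\infty$. We show that $U(m,M)\le\operatorname{Ent}(r_0)$.

For $h\ge1$ let $\Delta_h:=\{(a,b)\in\Delta(m,M)\mid b-a\ge1/h\}$. Let $U^h$ be the least solution on $\Delta(m,M)$ of the truncated equation

$$U^h(a,b)=\int_{\Delta(a,b)}(\lambda-1)\,\mathrm d\nu,\qquad\lambda:=\begin{cases}\min\{ge^{2U^h},h\}&\text{on }\Delta_h,\\1&\text{elsewhere.}\end{cases}$$

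These functions are finite, and by monotone convergence they increase to $U$ as $h\to\infty$.

Let $r_1$ vanish off $\Delta_h$ and solve the linear equation

$$r_1=\lambda\,\frac{2N_{r_1}+1}{(b-a)^2}\qquad\text{on }\Delta_h.$$

The kernel is bounded, so by (5) the Neumann series converges to a bounded nonnegative solution.

Put $r:=r_0+r_1$. On the box we have $\hat r=\hat r_0$. On $\Delta_h$ we have $\hat r=\hat r_1+(b-a)^{-2}$, and so $r=\lambda\hat r$. Elsewhere $r=0$. By (14) and (15),

$$\begin{aligned}\operatorname{Ent}(r)&=\operatorname{Ent}(r_0)+\int r_1\ln\lambda-\int(\lambda-1)\hat r_1-\int(\lambda-1)\,\mathrm d\nu\\&=\operatorname{Ent}(r_0)+\int r_1\big(\ln\lambda-2U^h\big)-U^h(m,M)\\&\le\operatorname{Ent}(r_0)+\int r\ln g-U^h(m,M).\end{aligned}$$

All terms are finite, so the hypothesis gives $U^h(m,M)\le\operatorname{Ent}(r_0)$. Let $h\to\infty$ and apply Theorem 1. $\square$

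For finite $J\subset H$ and $n\in\mathbb R^J$ put

$$\Gamma_J(n):=\inf\{\operatorname{Ent}(r)\mid N_r\ge n\text{ on }J\}.$$

This is finite, because we may take for $r$ a multiple of a suitable $r_0$. It is sublinear by (14), and it vanishes for $n\le0$.

For $\mu\ge0$ we have $\int r\ln g_\mu=\mu\cdot N_r$. So by Proposition 11, the function $n\mapsto\mu\cdot n$ lies below $\Gamma_J$ iff $g_\mu$ is sustainable. Hence

$$\Gamma_J(n)=\max\{\mu\cdot n\mid\mu\in[0,\infty)^J,\ g_\mu\text{ sustainable}\}.\tag{16}$$

Taking the supremum over $J$ proves (c).

### 6.2. From adjusters to a universal strategy

Let $g_\mu$ be sustainable. Theorem 2 gives a safe strategy with $K_t\ge m_te^{\mu\cdot N_t}$. We first remove the factor $m_t$.

Choose $c\in(0,1)$ below all endpoints in the support of $\mu$. Simulate the strategy on the prices $\max\{\omega_t,c\}$, omitting consecutive repeats of $c$. This does not change $\mu\cdot N_t$. Copy the simulated trades at the real prices, with one exception: a sale ordered when the real price is at most $c$ is postponed until the price next exceeds $c$.

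Purchases cost no more than in the simulation, and sales bring in no less. The resulting strategy is therefore safe, and it has $K_t\ge ce^{\mu\cdot N_t}$ whenever $\omega_t>c$.

For an integer $s\ge0$, follow this strategy until $\mu\cdot N_t\ge s$ first holds, and hold cash from then on. At that moment either $t=0$ or an upcrossing has just been completed. So the price exceeds $c$, and at least $ce^s$ is locked in. Mixing over $s$ with weights $1/((s+1)(s+2))$ ensures

$$K_t\ \ge\ c_\mu\,\frac{e^{\mu\cdot N_t}}{(2+\mu\cdot N_t)^2}\qquad\text{for all }t,\tag{17}$$

where $c_\mu>0$ is a constant.

Now mix, with positive weights, over the countably many finitely supported rational vectors $\mu\ge0$ on $\mathcal I$ for which $g_\mu$ is sustainable. The mixture satisfies (17) for all of them, with smaller constants. On a history with rates $n$ it has $\liminf_d\frac1d\ln K_{t_d}\ge\mu\cdot n$ for each such $\mu$. Rounding weights down preserves sustainability, so by (c) the supremum of these bounds is $\Gamma(n)$. This proves (a).

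### 6.3. From arbitrary strategies to adjusters

A *loop* is a finite price sequence that starts and ends at $1$. For finite $J\subset\mathcal I$ and $n\in\mathbb R^J$ define

$$\Lambda_J(n):=\ln\ \sup_{\text{safe strategies}}\ \inf\big\{K_t\ \big|\ (\omega_0,\dots,\omega_t)\text{ is a loop with }N_t\ge n\text{ on }J\big\}.$$

This function is nonnegative, as Investor may hold cash. It is finite, as the gain on any fixed loop is bounded. It is nondecreasing and vanishes for $n\le0$.

It is also subadditive. Market can play one loop after another, and the upcrossing counts of the concatenation are at least the sums of the two counts. After the first loop, a safe strategy continues as a nonnegative multiple of a safe strategy. By Fekete's lemma,

$$\Lambda_J^\infty(n):=\lim_{d\to\infty}\frac{\Lambda_J(dn)}d=\inf_{d>0}\frac{\Lambda_J(dn)}d$$

exists. It is sublinear and at most $\Lambda_J$.

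**Lemma 12.** $\Lambda_J^\infty\le\Gamma_J$.

*Proof.* Fix $n$. By Hahn–Banach there is $\mu\ge0$ with $\mu\cdot n=\Lambda_J^\infty(n)$ and $\mu\cdot z\le\Lambda_J(z)$ for all $z$. Fix $\theta\in(0,1)$.

Let $z$ range over the nonnegative integer vectors that vanish off the support of $\mu$. For each $z$, choose a safe strategy that ends with at least $\frac12e^{\mu\cdot z}$ on all loops with $N_t\ge z$. Mix these strategies with weights proportional to $e^{-(1-\theta)\mu\cdot z}$, which are summable. For some $c>0$, the mixture ends with at least $ce^{\theta\mu\cdot N_t}$ on every loop.

Any price sequence becomes a loop when we append the price $1$. This last move multiplies the capital by at most $1/m_t$. So the mixture ensures $K_t\ge c\,m_te^{\theta\mu\cdot N_t}$ on all price sequences, and $g_{\theta\mu}$ is sustainable. By (16), $\theta\,\mu\cdot n\le\Gamma_J(n)$. Let $\theta\uparrow1$. $\square$

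To prove (b), enumerate $\mathcal I$ and let $J_i$ consist of its first $i$ members. By Lemma 12 there are integers $d_i\ge1$ with

$$\Lambda_{J_i}(d_in)<d_i\big(\Gamma(n)+1/i\big).$$

A *block of type $i$* lasts $d_i$ days. On its first day Market plays a loop that upcrosses each $I\in J_i$ at least $d_in(I)$ times, and that multiplies the capital of the given strategy by at most $e^{d_i(\Gamma(n)+1/i)}$. On the remaining days the price stays at $1$.

For $i=1,2,\dots$ in turn, Market plays one or more blocks of type $i$, until at least $i\,d_{i+1}$ days have passed in total. The type tends to infinity, and the length of the current block is a vanishing fraction of the days elapsed. The history therefore has rates $n$, and $\limsup_d\frac1d\ln K_{t_d}\le\Gamma(n)$. $\square$

## 7. Discussion/Conclusion

One equation decides which factors per cycle can be guaranteed, gives the smallest one-off charge, and generates the strategy. Its convex dual is the optimal growth rate for given upcrossing frequencies.

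### 7.1. Applications

The strategy of Theorem 2 is measurable and never sells short. If the price is a positive supermartingale started at $1$, its capital is therefore a nonnegative supermartingale. For sustainable $g$, Ville's inequality gives

$$\mathbb P\Big(\exists t:\ V(m_t)\prod_{I\in\mathcal C_t}g(I)\ge1/\alpha\Big)\le\alpha.$$

This is a version of Dubins's inequality for all intervals simultaneously. Applied to a likelihood ratio, it yields a sequential test that multiplies the evidence from any number of anomalous stretches of data, regardless of when they occur.

### 7.2. Future work

Our guarantees depend on the price sequence only through its minimum and its upcrossing counts. Corollary 9 shows that this covers competition with arbitrary references under a flat commission. We have not given an explicit test for guarantees that depend in an arbitrary way on the ordered list of a reference's trades. It would also be useful to find an efficient form of the universal strategy of Theorem 3, which we obtained as a countable mixture.
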